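\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}{Main Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\optw}{\mathrm{OPT}^{-}}
\newcommand{\optb}{\mathrm{OPT}^{+}}
\newcommand{\sstar}{S^\star}

\title{Multi-Agent Contracts Without Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-agent contract problem, a principal promises shares of a project's reward to $n$ agents, each of whom either shirks or works at a positive cost. Constant-factor guarantees for XOS rewards let the principal choose which equilibrium is played, and with a publicly announced contract this is unavoidable. We show that it can be avoided if she draws the contract from a known lottery and tells each agent only his own share.

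Our main result is a polynomial-time algorithm for subadditive rewards, using value and demand oracles. In \emph{every} Bayes coarse correlated equilibrium of the lottery it computes, the principal earns a constant fraction of the most that any lottery guarantees in its worst equilibrium. For XOS rewards, she even earns a constant fraction of what any lottery yields in its \emph{best} equilibrium. The proof rests on a ladder of $O(\log\log n)$ correlated offers per agent, which works for all subadditive reward functions at once.

We also show that independent offers lose a factor of $\Omega(n/\log n)$, and that $\Omega(\log\log n)$ offers are necessary if the lottery is not to depend on the reward function. As a by-product, we obtain an $O(\sqrt n)$-approximation with value and demand oracles for the standard problem with subadditive rewards, matching the known lower bound.
\end{abstract}

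\section{Introduction}

When several people contribute to a project and only its outcome can be verified, each of them is paid for the work of all. Whether working is worthwhile then depends on who else works. A contract for a team therefore defines a game, and this game may have good and bad equilibria \citep{Holmstrom82,Winter04}. The algorithmic theory of team contracts \citep{BFNW12,DEFK23} mostly sets this difficulty aside by letting the principal name the equilibrium along with the contract.

Under this convention, \citet{DEFK23} obtain constant-factor approximations for submodular and XOS rewards, and prove an $\Omega(\sqrt n)$ lower bound for subadditive rewards. For submodular rewards the convention later turned out to be harmless: one can compute a contract all of whose equilibria, even the coarse correlated ones, are within a constant factor of the optimum \citep{DEFK25a,DEFK25b}. The same papers point out that no such contract need exist for XOS rewards. Beyond submodularity, then, these results give no comparable guarantee to a principal who cannot steer the agents.

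We show that she can obtain one, for all subadditive rewards, by keeping pay confidential.

\paragraph{The model in brief.}
Each agent $i\in A=[n]$ either shirks or works at cost $c_i>0$. If the set $S$ works, the project succeeds with probability $f(S)$ and yields a reward of $1$. The reward function $f$ is monotone, and $f(\emptyset)=0$. A \emph{public contract} announces the share that each agent receives on success. In a \emph{private contract}, as in \citet{HLR21}, the principal announces a lottery over such vectors of shares. She draws from it and tells each agent his own share, possibly with a private message. Every agent thus knows exactly what he will be paid, but not what the others were offered.

Our guarantees hold in every Bayes \emph{coarse correlated equilibrium} (CCE). Here the agents may correlate their strategies arbitrarily, before the offers are drawn. We only ask that, on each of his offers, no agent would be better off always working or always shirking. This includes all pure and mixed Bayes--Nash equilibria.

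We use two benchmarks. The value $\optw$ is the most that a private contract can give the principal in its \emph{worst} pure equilibrium. The value $\optb$ is the most that a private contract can give her in its \emph{best} CCE. The latter is at least the optimum studied by \citet{DEFK23}.

\subsection{Our Contribution}

Our first result identifies what the principal can guarantee, up to a constant factor, and shows how to attain it. The answer is the \emph{square-root surplus}
\[
W=\max_{S\subseteq A}\Big\{f(S)-\Big(\sum_{i\in S}\sqrt{c_i}\Big)^2\Big\}.
\]
This is the optimal welfare when a team's cost $\sum_i c_i$ is replaced by $(\sum_i\sqrt{c_i})^2$.

\begin{mainresult}[Theorem~\ref{thm:main}]
For subadditive rewards and positive costs, $\optw=\Theta(W)$. With value and demand oracles, one can compute in polynomial time a private contract under which every CCE is an $O(1)$-approximation to $\optw$. If the rewards are XOS, every CCE is also an $O(1)$-approximation to $\optb$.
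\end{mainresult}

For XOS rewards, the power to select an equilibrium is therefore worth only a constant factor, whereas with public contracts it can be worth $\Omega(n)$. For subadditive rewards, the result explains the $\Omega(\sqrt n)$ barrier. Any utility above $2W$ depends on favorable equilibrium selection, and a constant fraction of $W$ can be secured efficiently. We also prove that $\optb=O(\sqrt n)\,W$. This gives an $O(\sqrt n)$-approximation for the standard problem with subadditive rewards, closing the gap between $\Omega(\sqrt n)$ and $O(n)$ left by \citet{DEFK23} (Corollary~\ref{cor:public}).

The main tool is a transformation of public contracts into private ones that looks at neither the reward function nor the costs.

\begin{mainresult}[Theorem~\ref{thm:ladder}]
Let $\alpha$ be a vector of shares with support $X$ and sum less than $1$. From $\alpha$ alone one can build a private contract, without messages, that gives agent $i$ an expected share of at most $5\alpha_i$. For every subadditive $f$ and all positive costs, every CCE of this contract has expected reward at least
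\[
\frac{f(X)}{4}-15\sum_{i\in X}\frac{c_i}{\alpha_i}.
\]
\end{mainresult}

The offers in this contract are correlated. If all positive $\alpha_i$ are at least $1/\mathrm{poly}(n)$, each agent has $O(\log\log n)$ possible offers. Both features are needed.

\begin{mainresult}[Theorems~\ref{thm:independent} and~\ref{thm:levels}]
There is an XOS instance with $W\ge 1/2$ on which every private contract with independent offers and messages has an equilibrium of utility $O(\log n/n)$. Moreover, a contract that does not depend on $f$ needs $\Omega(\log\log n)$ offer--message pairs for some agent to achieve a guarantee of the above form, even for XOS rewards.
\end{mainresult}

Table~\ref{tab:results} gives an overview. Three qualifications apply. We treat binary actions only. We have not optimized the approximation factor, and the proof gives $4.8\cdot 10^5$. Finally, we control payments in expectation: each share offered by our algorithm lies in $[0,1]$, but their sum may exceed $1$, with probability below $10^{-3}$.

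\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Public contract}} & \multicolumn{2}{c|}{\textbf{Private contract, worst CCE}}\\
 & chosen equilibrium & worst CCE & against $\optw$ & against $\optb$\\ \hline
Submodular & $O(1)$ & $O(1)$ & $O(1)$ & $O(1)$\\ \hline
XOS & $O(1)$ & $\Omega(n)$ & $\boldsymbol{O(1)}$ & $\boldsymbol{O(1)}$\\ \hline
Subadditive & $\Omega(\sqrt n)$, $\boldsymbol{O(\sqrt n)}$ & $\Omega(n)$ & $\boldsymbol{O(1)}$ & $\boldsymbol{\Theta(\sqrt n)}$\\ \hline
\end{tabular}
\caption{Approximation factors with value and demand oracles. Public contracts are compared with the best pure equilibrium of the best public contract. The last two columns and the $O(\sqrt n)$ bound are proved here, with the main new entries in bold. For the other entries see \citet{DEFK23,DEFK25b} and Example~\ref{ex:plateau}.}
\label{tab:results}
\end{table}

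\subsection{Our Techniques}

With submodular rewards, if the agents who work achieve far less than the whole team could, then the shirkers have large marginal contributions in total. Raising all shares by a constant factor makes some of them deviate. With XOS rewards, all of these marginals can be zero.

\begin{example}[A bad equilibrium under every public contract]\label{ex:plateau}
Let $n\ge3$, let $c_i=1/(2n^2)$, and let $f(S)=\max\{|S|,2\}/n$ for $S\ne\emptyset$. This function is XOS. With shares $1/(2n)$, it is an equilibrium for everyone to work, and the principal earns $1/2$. Now take any public contract. If nobody is willing to work alone, then $\emptyset$ is an equilibrium. If agent $i$ is willing, then $\{i\}$ is an equilibrium, because a second worker adds nothing. Either way, the principal earns at most $2/n$.
\end{example}

A general XOS function can have such plateaus at every scale, and we do not try to locate them.

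\paragraph{A ladder of offers.}
The principal secretly picks a point on a path of offer distributions. Along the path, the agents are promoted, independently and gradually, from one level of pay to the next. At the far end, each agent holds his top offer with probability at least $1/2$. The top offer is also the one he gets when he is hired alone, which gives him a reason to work whatever the others' strategies are. By subadditivity, the reward at the far end is then close to $f(X)/2$ or higher.

Suppose the reward at the start of the path is low. It must then rise along the way. It can rise only when a shirker is promoted and starts to work, and it rises by exactly his marginal contribution. He could have made that contribution without waiting for the promotion. Since he does not know where on the path he is, these missed contributions count against his decision to shirk, and equilibrium bounds their total. This step uses only monotonicity. Plateaus do no harm, because the path has to leave them somewhere.

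The high levels must be rare, so that they are affordable, but not so rare that agents ignore them. We promote from pay level $B_j$ to $B_{j+1}$ in a phase of probability about $B_j^{-2}$. The payments and the losses are then governed by essentially the same series, $\sum_j B_{j+1}/B_j^2$. Pay can therefore nearly square at each step, which gives $\log\log n$ levels. Waiting for the last agent in each phase would cost a logarithmic factor, so we dismiss the stragglers. By subadditivity, all dismissals together cost a factor of two.

\paragraph{Bounding the benchmarks.}
Every private contract induces a potential game. In the equilibrium that maximizes the potential, the expected reward covers the ``prices'' of the working agents, where an agent's price is his cost divided by his share. The Cauchy--Schwarz inequality turns this into the bound $\optw\le 2W$. For XOS rewards the same covering property holds in every CCE. Demand queries at prices proportional to $\sqrt{c_i}$ then find a team for the ladder.

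\paragraph{Impossibility results.}
With independent offers, the number of workers is concentrated, and a plateau of logarithmic width traps the team. With $o(\log\log n)$ offers per agent, there is a scale $\delta$ such that most agents have no offer of probability between $\delta^4$ and $\delta$. We build a reward function for which effort cannot spread across this gap.

\subsection{Related Work}

\paragraph{Multi-agent contracts.}
The model is due to \citet{BFNW12} and \citet{DEFK23}. We take from the latter the square-root prices and the use of Cauchy--Schwarz. For submodular rewards, \citet{FSS26} and \citet{DLTW26} greatly improve the constants, with the principal selecting the equilibrium. \citet{DLTW26} also study public disclosure of a payoff-relevant state, and suggest private information as a direction for further work. \citet{CBCG24} study randomized contracts with a recommended equilibrium. Their payments may depend on the recommendations to other agents, which our model does not allow.

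\paragraph{Guarantees in every equilibrium.}
The closest work is that of \citet{DEFK25a,DEFK25b}, who prove guarantees in every pure equilibrium and in every CCE, respectively. They need submodular rewards, but they use public contracts and allow combinatorial actions. Our Lemma~\ref{lem:smooth} is a smoothness inequality in the spirit of \citet{Roughgarden15}, with weights that depend on the offer. Our equilibrium notion is that of \citet{HST15}.

\paragraph{Unique implementation.}
\citet{Segal03} and \citet{Winter04} eliminate bad equilibria with discriminatory public offers. \citet{HLR21} show that private, correlated offers do so more cheaply, and \citet{MOT24} develop the corresponding theory of information design. The idea that behavior can spread from rare types to common ones goes back to \citet{Rubinstein89} and \citet{CvD93}, and we borrow it. The main results of \citet{HLR21} and \citet{MOT24} assume that actions are complements, so that the spread can be established by iterated dominance. In our setting another agent's effort can raise or lower an agent's incentives, and we need a different argument.

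\subsection{Organization}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:positive} proves the positive results, and Section~\ref{sec:negative} proves the impossibility results.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Agents and rewards.}
The agents $A=[n]$ have costs $c_i>0$.\footnote{Positive costs are needed. If the costs in Example~\ref{ex:plateau} are set to zero, then under any private contract it is an equilibrium for agent $1$ always to work and for everyone else always to shirk.} The reward function $f:2^A\to[0,1]$ is monotone, and $f(\emptyset)=0$. We write
\[
f(i\mid S)=f(S\cup\{i\})-f(S),\qquad w(S)=\sum_{i\in S}\sqrt{c_i},\qquad W=\max_{S\subseteq A}\{f(S)-w(S)^2\}\ge0 .
\]
The function $f$ is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. Monotone submodular functions are XOS, and XOS functions are subadditive.

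A \emph{value query} returns $f(S)$. A \emph{demand query} at prices $p\ge0$ returns a set maximizing $f(S)-\sum_{i\in S}p_i$; an agent is excluded from the query by giving him price $2$. We count arithmetic operations on reals, including square roots, at unit cost.

\paragraph{Public and private contracts.}
Under shares $\alpha\in\mathbb R^n_{\ge0}$, if $S$ works, then agent $i$ has utility $\alpha_if(S)-\ind{i\in S}c_i$, and the principal has utility $(1-\sum_{i\in A}\alpha_i)f(S)$. The best public contract with $S$ as a Nash equilibrium gives her
\[
g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{f(i\mid S\setminus\{i\})}\Big)f(S)
\]
\citep{DEFK23}. The \emph{standard problem} is to find a maximizer $\sstar$ of $g$.

A \emph{private contract} consists of a finite set of \emph{types} for each agent, a commonly known distribution over type profiles $t=(t_1,\dots,t_n)$, and a share $b_i(\tau)\ge0$ for each type $\tau$ of agent $i$. Agent $i$ observes only $t_i$. Every type has positive probability, and a type is \emph{paid} if its share is positive. A public contract has one type per agent. In the contracts we construct, an agent's type is simply his share, and the distribution is given by an efficient sampling procedure.\footnote{Payments on failure do not help. Replacing payments $(y_1,y_0)$ on success and failure by $(\max\{y_1-y_0,0\},0)$ preserves the equilibria and does not raise any payment.}

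\paragraph{Equilibria.}
A pure profile $s$ assigns an action $s_i(\tau)\in\{0,1\}$ to each type. The set of workers is then $S=\{i:s_i(t_i)=1\}$. A \emph{CCE} is a distribution over pure profiles, independent of $t$, under which no type gains by switching to a fixed action. That is, for every agent $i$ and type $\tau$,
\begin{align}
\E\big[\ind{t_i=\tau,\ i\notin S}\,\big(b_i(\tau)f(i\mid S)-c_i\big)\big]&\le0,\label{eq:work}\\
\E\big[\ind{t_i=\tau,\ i\in S}\,\big(b_i(\tau)f(i\mid S\setminus\{i\})-c_i\big)\big]&\ge0.\label{eq:shirk}
\end{align}
A \emph{pure equilibrium} is a single profile satisfying these inequalities. The principal's utility is $u_P=\E[(1-\sum_ib_i(t_i))f(S)]$, and the benchmarks are
\[
\optw=\sup_{\text{private contracts}}\ \min_{\text{pure equilibria}}u_P,
\qquad
\optb=\sup_{\text{private contracts}}\ \max_{\text{CCE}}u_P .
\]
Minimizing over pure equilibria only makes $\optw$ harder to compete with. Clearly $\optb\ge\optw$ and $\optb\ge g(\sstar)$.

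\paragraph{The potential.}
Call a profile \emph{admissible} if all unpaid types shirk. By \eqref{eq:shirk} and $c_i>0$, every CCE is supported on admissible profiles. For an admissible profile, let
\[
\Psi(s)=\E_t\Big[f(S)-\sum_{i\in S}\frac{c_i}{b_i(t_i)}\Big].
\]
This is the Bayesian form of the potential used by \citet{DDPP24} and \citet{DEFK25a}. Changing the action of a paid type $\tau$ of agent $i$ changes $\Psi$ by $\Pr[t_i=\tau]/b_i(\tau)$ times the change in that type's conditional expected utility. Hence every maximizer of $\Psi$ is a pure equilibrium.

\paragraph{Auxiliary facts.}
For $x\in[0,1]^n$, let $R_x$ contain each agent $i$ independently with probability $x_i$, and let $F(x)=\E f(R_x)$. The function $F$ is multilinear, and $\partial_iF(x)=\E f(i\mid R_x\setminus\{i\})\ge0$. If $f$ is subadditive, then
\begin{equation}\label{eq:half}
F(x)\ge f(Y)/2\qquad\text{whenever $x_i\ge1/2$ for all $i\in Y$}.
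\end{equation}
Indeed, a uniformly random subset of $Y$ and its complement in $Y$ have the same distribution, and their values sum to at least $f(Y)$ \citep[cf.][]{Feige09}. If $f$ is XOS, then
\begin{equation}\label{eq:xos}
\sum_{i\in Z}f(i\mid S\setminus\{i\})\le f(Z)\qquad\text{for all $Z\subseteq S$}
\end{equation}
\citep{FKL12,DEFK23}. This holds because each marginal is at most the agent's coefficient in the additive function that attains $f(S)$.

\section{Constant Factor in Every Equilibrium}\label{sec:positive}

This section proves our main theorem. Throughout, $\kappa=12000$.

\begin{theorem}\label{thm:main}
Let $f$ be subadditive and let all costs be positive. In polynomial time, with value and demand queries, one can compute a private contract with $O(\log\log n)$ offers per agent, all in $[0,1]$, such that every CCE satisfies $u_P\ge W/(20\kappa)$. Every CCE of this contract is
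\begin{enumerate}
\item a $40\kappa$-approximation to $\optw$;
\item a $40\kappa$-approximation to $\optb$, if $f$ is XOS;
\item an $O(\sqrt n)$-approximation to $\optb$.
\end{enumerate}
\end{theorem}

\subsection{Bounding the Benchmarks}

We start with a condition under which the principal cannot earn much more than $W$.

\begin{lemma}\label{lem:covered}
Fix a private contract and a distribution over admissible profiles. If
\[
\E\Big[\sum_{i\in S}\frac{c_i}{b_i(t_i)}\Big]\le\E f(S),
\]
then $u_P\le2W$.
\end{lemma}

\begin{proof}
In a given realization, let $a=\sum_{i\in S}b_i(t_i)$ and $P=\sum_{i\in S}c_i/b_i(t_i)$. Cauchy--Schwarz gives $w(S)^2\le aP$, so $f(S)\le W+aP$. If $a\le2$, then
\[
(2-a)f(S)-P\le(2-a)W-(1-a)^2P\le2W .
\]
If $a>2$, the left-hand side is at most $0$. Since $\E[f(S)-P]\ge0$, we conclude that
\[
u_P\le\E[(1-a)f(S)]\le\E[(2-a)f(S)-P]\le2W.\qedhere
\]
\end{proof}

The first part of the next proposition uses the potential-maximizing equilibrium to obtain a bound for all information structures at once, an idea from \citet{Ui01}.

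\begin{proposition}\label{prop:bench}
(a) For every monotone $f$, $\optw\le2W$. (b) If $f$ is XOS, then $\optb\le2W$. (c) If $f$ is subadditive, then $\optb\le10\sqrt n\,W$.
\end{proposition}

\begin{proof}
(a) A maximizer of $\Psi$ is a pure equilibrium. Its potential is at least that of the profile in which everyone shirks, which is $0$. So Lemma~\ref{lem:covered} applies.

(b) In any CCE, divide \eqref{eq:shirk} by $b_i(\tau)$ and sum over all paid types. Together with \eqref{eq:xos}, this gives
\[
\E\Big[\sum_{i\in S}\frac{c_i}{b_i(t_i)}\Big]\le\E\Big[\sum_{i\in S}f(i\mid S\setminus\{i\})\Big]\le\E f(S).
\]
Again Lemma~\ref{lem:covered} applies.

(c) Subadditivity gives $f(i\mid S\setminus\{i\})\le f(\{i\})$. So by \eqref{eq:shirk}, a type that works with positive probability has $b_i(\tau)f(\{i\})\ge c_i$. Fix a realization of positive probability, and write $b_i=b_i(t_i)$ and $a=\sum_{i\in S}b_i$. It suffices to bound $(1-a)f(S)$ when $a<1$. Let $\theta=\sqrt{W/(1-a)}$.

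For $i\in S$ we have $c_i\le b_if(\{i\})\le b_i(W+c_i)$, and hence $c_i\le b_i\theta^2$. Thus $\sqrt{c_i}\le\theta$, and $w(S)\le\theta\sqrt n$ by Cauchy--Schwarz. If $W=0$, it follows that $f(S)=0$. Otherwise split $S$ greedily into groups, closing a group $Z$ as soon as $w(Z)\ge\theta$. There are at most $\sqrt n+1$ groups. Each has $w(Z)\le2\theta$, and so $f(Z)\le W+4\theta^2\le5\theta^2$. By subadditivity, $(1-a)f(S)\le5(\sqrt n+1)W\le10\sqrt n\,W$.
\end{proof}

\subsection{A Ladder of Private Offers}

We now turn to the central construction.

\begin{theorem}\label{thm:ladder}
Let $\alpha\in\mathbb R^n_{\ge0}$ have support $X\neq\emptyset$ and $\sum_i\alpha_i<1$. The private contract of Algorithm~\ref{alg:ladder} depends only on $\alpha$, pays only agents in $X$, and has the following properties.
\begin{enumerate}
\item Agent $i\in X$ has at most $\max\{2,\lceil\log_2\log_2(1/\alpha_i)\rceil\}$ positive offers. Each is at most $\sqrt{\alpha_i}$, and his expected share is at most $5\alpha_i$.
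\item For every subadditive $f$ and all positive costs, every CCE satisfies
\[
\E f(S)\ge\frac{f(X)}4-15\sum_{i\in X}\frac{c_i}{\alpha_i}.
\]
\end{enumerate}
\end{theorem}

For $j\ge1$, define
\[
B_j=2^{2^{j-1}+j-2},\qquad d_j=\frac1{2B_j^2},\qquad q_j=\frac12+2^{-j},\qquad z_j=2^{-j-1},\qquad r_j=\ln\frac{q_j}{z_j}=\ln(2^j+2).
\]
The pay multipliers $B_j$ are $1,4,32,1024,\dots$. Phase $j$ has probability $d_j$, and $q_j$ is the probability that an agent is paid in that phase. We will use the relations
\begin{equation}\label{eq:params}
B_{j+1}=2^{3-j}B_j^2\ge4B_j,\qquad \sum_{\ell\ge j}d_\ell\le\frac{16}{15}d_j,\qquad q_j-z_j=q_{j+1},\qquad r_j\le j\ \text{ for }j\ge2 .
\end{equation}
The \emph{level-$j$ offer} of agent $i\in X$ is
\[
b_{i,j}=\min\{B_j\alpha_i,\sqrt{\alpha_i}\}.
\]
Let $K_i$ be the first level at which $b_{i,j}=\sqrt{\alpha_i}$, and call this offer the agent's \emph{top offer}. Since $\alpha_i<1$, we have $K_i\ge2$. The offers $b_{i,1}<\dots<b_{i,K_i}$ are distinct, and the agent cannot tell the levels $j\ge K_i$ apart. Let $J=\max_{i\in X}K_i-1$.

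\begin{algorithm}[t]
\caption{The ladder contract for $\alpha$}\label{alg:ladder}
\KwData{Shares $\alpha$ with support $X$ and $\sum_i\alpha_i<1$}
\KwResult{A random vector of offers; each agent is told only his own}
Set all offers to $0$\;
Choose \emph{phase $j$} with probability $d_j$ for $j=1,\dots,J$, choose \emph{solo $i$} with probability $\alpha_i/3$ for $i\in X$, and otherwise choose nothing\;
\If{phase $j$ is chosen}{
Draw $z\in[z_j,q_j]$ with density $1/(r_jz)$\;
Independently for each $i\in X$, offer $b_{i,j}$ with probability $z$, offer $b_{i,j+1}$ with probability $q_j-z$, and offer $0$ otherwise\;
}
\If{solo $i$ is chosen}{Offer $\sqrt{\alpha_i}$ to agent $i$\;}
\end{algorithm}

The phases and solos in Algorithm~\ref{alg:ladder} have total probability at most $8/15+1/3<1$, so the lottery is well defined. The path from the introduction runs through the phases in order. Within phase $j$, the probability $z$ of not yet being promoted falls from $q_j$ to $z_j$. Agents who are still at level $j$ at the end of the phase are dismissed.

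Fix an admissible pure profile $s$. For $i\in X$ and $j\le K_i$, the contribution that agent $i$ misses by shirking on his level-$j$ offer is
\[
M_{i,j}(s)=\E_t\big[\ind{t_i=b_{i,j},\ i\notin S}\,f(i\mid S)\big].
\]
We give it the weight
\[
\nu_{i,j}=\frac{r_j}{d_j}\quad\text{for }j<K_i,\qquad\qquad\nu_{i,K_i}=\frac3{2\alpha_i}.
\]
The next lemma says that the reward can be low only if much has been missed. It makes no equilibrium assumption.

\begin{lemma}\label{lem:smooth}
If $f$ is subadditive, then every admissible pure profile $s$ satisfies
\[
\E_tf(S)\ge\frac{f(X)}4-\frac12\sum_{i\in X}\sum_{j=1}^{K_i}\nu_{i,j}M_{i,j}(s).
\]
\end{lemma}

\begin{proof}
Let $s_{i,j}\in\{0,1\}$ be agent $i$'s action on the offer $b_{i,j}$, so that $s_{i,j}=s_{i,K_i}$ for $j\ge K_i$. Given phase $j$ and the value $z$, the agents work independently. Agent $i\in X$ works with probability
\[
x_i(j,z)=z\,s_{i,j}+(q_j-z)\,s_{i,j+1},
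\]
and $x_i(j,z)=0$ for $i\notin X$. The conditional expected reward is $h_j(z)=F(x(j,z))$.

\emph{Within a phase.} The difference $s_{i,j+1}-s_{i,j}$ is at most $1-s_{i,j}$, and it is zero if $j\ge K_i$. Since $\partial_iF\ge0$,
\[
-h_j'(z)=\sum_{i\in X}(s_{i,j+1}-s_{i,j})\,\partial_iF(x(j,z))\le\sum_{i:\,j<K_i}(1-s_{i,j})\,\partial_iF(x(j,z)).
\]
The right-hand side is nonnegative. Now let $j<K_i$. Given phase $j$ and $z$, agent $i$ receives $b_{i,j}$ with probability $z$, independently of the other agents. Counting only the part of $M_{i,j}(s)$ that comes from phase $j$ gives
\[
M_{i,j}(s)\ge d_j\int_{z_j}^{q_j}\frac1{r_jz}\cdot z\,(1-s_{i,j})\,\partial_iF(x(j,z))\,dz
=\frac1{\nu_{i,j}}\int_{z_j}^{q_j}(1-s_{i,j})\,\partial_iF(x(j,z))\,dz .
\]
Integrating the bound on $-h_j'$ therefore yields
\begin{equation}\label{eq:within}
h_j(z)\ge h_j(z_j)-\sum_{i:\,j<K_i}\nu_{i,j}M_{i,j}(s)\qquad\text{for all }z\in[z_j,q_j].
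\end{equation}

\emph{Between phases.} By \eqref{eq:params}, $x_i(j,z_j)\ge q_{j+1}s_{i,j+1}$. For $j<J$, the right-hand side equals $x_i(j+1,q_{j+1})$. So by monotonicity,
\begin{equation}\label{eq:between}
h_j(z_j)\ge h_{j+1}(q_{j+1})\qquad\text{for }j<J.
\end{equation}

\emph{At the top.} Let $Y=\{i\in X:s_{i,K_i}=1\}$. Every $i\in Y$ has $x_i(J,z_J)\ge q_{J+1}\ge1/2$. For $i\in X\setminus Y$, nobody works in solo $i$, because $s$ is admissible. Hence $M_{i,K_i}(s)\ge\frac{\alpha_i}3f(\{i\})$. By \eqref{eq:half} and subadditivity,
\begin{equation}\label{eq:top}
h_J(z_J)\ge\frac{f(Y)}2\ge\frac{f(X)}2-\frac12\sum_{i\in X\setminus Y}f(\{i\})\ge\frac{f(X)}2-\sum_{i\in X}\nu_{i,K_i}M_{i,K_i}(s).
\end{equation}

Applying \eqref{eq:within} and \eqref{eq:between} alternately, and then \eqref{eq:top}, we obtain
\[
h_1(z)\ge\frac{f(X)}2-\sum_{i\in X}\sum_{j=1}^{K_i}\nu_{i,j}M_{i,j}(s)\qquad\text{for all }z\in[z_1,q_1].
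\]
Phase $1$ has probability $1/2$, and the reward is nonnegative in all other events. The lemma follows.
\end{proof}

Equilibrium bounds each missed contribution in terms of the probability and the size of the offer. The parameters were chosen so that these bounds are summable.

\begin{lemma}\label{lem:sum}
For every $i\in X$,
\[
\sum_{j=1}^{K_i}\nu_{i,j}\,\frac{\Pr[t_i=b_{i,j}]}{b_{i,j}}\le\frac{30}{\alpha_i}.
\]
\end{lemma}

\begin{proof}
For $j<K_i$, the offer $b_{i,j}=B_j\alpha_i$ is made only in phases $j-1$ and $j$. Its conditional probability in phase $j$ is $\E[z]=(q_j-z_j)/r_j\le1/r_j$. With $d_0=0$, the $j$th term is thus at most
\[
\frac{r_j}{d_j}\cdot\frac{d_{j-1}+d_j/r_j}{B_j\alpha_i}=\frac1{\alpha_i}\Big(\frac{r_jd_{j-1}}{d_jB_j}+\frac1{B_j}\Big).
\]
For $j\ge2$ we have $d_{j-1}/(d_jB_j)=B_j/B_{j-1}^2=2^{4-j}$. By \eqref{eq:params}, the terms with $j<K_i$ sum to at most
\[
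\frac1{\alpha_i}\Big(\sum_{j\ge2}j\,2^{4-j}+\sum_{j\ge1}\frac1{B_j}\Big)\le\frac1{\alpha_i}\Big(24+\frac43\Big).
\]
The top offer is made only in solo $i$ and in phases $j\ge K_i-1$, so its probability is at most $\frac{16}{15}d_{K_i-1}+\frac{\alpha_i}3$. Also $d_{K_i-1}/\sqrt{\alpha_i}\le d_{K_i-1}B_{K_i}=2^{3-K_i}\le2$. Hence the last term is at most
\[
\frac3{2\alpha_i}\Big(\frac{32}{15}+\frac{\sqrt{\alpha_i}}3\Big)\le\frac{3.7}{\alpha_i}.
\]
Finally, $24+4/3+3.7<30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
For $j\ge2$ we have $B_j\ge2^{2^{j-1}}$. So $B_j\ge1/\sqrt{\alpha_i}$ once $j\ge2$ and $2^j\ge\log_2(1/\alpha_i)$, which bounds $K_i$ as claimed. Agent $i$'s expected share is at most
\[
\sum_{j\ge1}d_jB_{j+1}\alpha_i+\frac{\alpha_i}3\sqrt{\alpha_i}\le\Big(\sum_{j\ge1}2^{2-j}+\frac13\Big)\alpha_i\le5\alpha_i .
\]
Now consider a CCE. It is supported on admissible profiles and is independent of the offers. So \eqref{eq:work} gives
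\[
\E_s\,M_{i,j}(s)\le\Pr[t_i=b_{i,j}]\,\frac{c_i}{b_{i,j}}.
\]
Take expectations over $s$ in Lemma~\ref{lem:smooth}, and apply Lemma~\ref{lem:sum}.
\end{proof}

Choosing shares roughly proportional to $\sqrt{c_i}$ converts the reward guarantee into a utility guarantee.

\begin{lemma}\label{lem:utility}
Let $f$ be subadditive and let all costs be positive.
\begin{enumerate}
\item[(a)] If $X\ne\emptyset$ and $f(X)\ge\kappa\,w(X)^2$, then the ladder contract for
\[
\alpha_i=\frac{\sqrt{c_i}}{50\,w(X)}+\frac1{200|X|}\qquad(i\in X)
\]
gives $u_P\ge f(X)/16$ in every CCE.
\item[(b)] If $f(\{i\})>c_i$, then the public contract that pays only agent $i$, with share $\frac12(1+c_i/f(\{i\}))$, gives $u_P=(f(\{i\})-c_i)/2$ in every CCE.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\sum_i\alpha_i=1/40$ and $\sum_{i\in X}c_i/\alpha_i\le50\,w(X)^2$. Only agents in $X$ work, so the expected payment is at most $5\sum_i\alpha_if(X)=f(X)/8$. By Theorem~\ref{thm:ladder},
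\[
u_P\ge\frac{f(X)}4-750\,w(X)^2-\frac{f(X)}8\ge\frac{f(X)}{16}.
\]
(b) The other agents are unpaid and shirk. Agent $i$ then strictly prefers to work, so by \eqref{eq:work} he works with probability $1$.
\end{proof}

\subsection{Finding a Team with Demand Queries}

It remains to find a team or a single agent to which Lemma~\ref{lem:utility} can profitably be applied. Let $V=\max_i(f(\{i\})-c_i)$. For subadditive $f$,
\[
f(S)-w(S)^2\le\sum_{i\in S}\big(f(\{i\})-c_i\big).
\]
So $W=0$ if $V\le0$, and $V\le W\le nV$ otherwise. Algorithm~\ref{alg:team} guesses $W$ within this range. For each guess it computes a demand set and truncates it, as is standard in optimization with demand oracles \citep{BDO12}.

\begin{algorithm}[t]
\caption{Finding a team}\label{alg:team}
\KwData{A subadditive $f$ and costs $c$, with $V=\max_i(f(\{i\})-c_i)>0$}
\KwResult{A set $X\subseteq A$}
\For{$\ell=1,\dots,\lfloor\log_2n\rfloor+1$}{
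Let $\lambda=\sqrt{2^\ell V}$\;
Let $T$ be a demand set at prices $\lambda\sqrt{c_i}$ among the agents with $\sqrt{c_i}\le\lambda/2$\;
Let $X_\ell$ be an inclusion-maximal subset of $T$ with $w(X_\ell)\le\lambda/\kappa$\;
}
\Return{a set $X_\ell$ of largest value $f(X_\ell)$}
\end{algorithm}

\begin{lemma}\label{lem:team}
Let $f$ be subadditive and $V>0$. In each iteration of Algorithm~\ref{alg:team},
\[
f(X_\ell)\ge\lambda\,w(X_\ell)\ge\kappa\,w(X_\ell)^2 .
\]
The returned set $X$ satisfies $f(X)+2V\ge W/\kappa$.
\end{lemma}

\begin{proof}
By subadditivity and the optimality of $T$, every $Z\subseteq T$ satisfies
\begin{equation}\label{eq:supported}
f(Z)\ge f(T)-f(T\setminus Z)\ge\lambda\,w(Z).
\end{equation}
This gives the first claim. For the second, consider the iteration with $W<\lambda^2\le2W$, which exists because $V\le W\le nV$. We may assume that $V\le\lambda^2/2$, since otherwise $2V>W$.

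Let $S$ attain $W$. Split it into $L=\{i\in S:\sqrt{c_i}>\lambda/2\}$ and $C=S\setminus L$, and let $k=|L|$. Then $f(L)\le\sum_{i\in L}c_i+kV$ and $w(L)^2\ge\sum_{i\in L}c_i+k(k-1)\lambda^2/4$. As $k$ is an integer,
\[
f(L)-w(L)^2\le\Big(k-\frac{k(k-1)}2\Big)V\le V .
\]
Since $f(S)\le f(L)+f(C)$ and $w(S)^2\ge w(L)^2+w(C)^2$, it follows that $f(C)-w(C)^2\ge W-V$. The set $C$ is available to the demand query, so
\[
f(T)\ge f(C)-\lambda w(C)\ge W-V+w(C)^2-\lambda w(C)\ge W-V-\frac{\lambda^2}4\ge\frac W2-V .
\]
If $X_\ell=T$, we are done. Otherwise take $i\in T\setminus X_\ell$. By maximality, $w(X_\ell)+\sqrt{c_i}>\lambda/\kappa$. By \eqref{eq:supported} and $\sqrt{c_i}\le\lambda/2$,
\[
V\ge f(\{i\})-c_i\ge\lambda\sqrt{c_i}-c_i\ge\lambda\sqrt{c_i}/2 .
\]
Therefore $f(X_\ell)+2V\ge\lambda\big(w(X_\ell)+\sqrt{c_i}\big)>\lambda^2/\kappa>W/\kappa$.
\end{proof}

\subsection{Combining the Pieces}

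\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $V\le0$, then $W=0$, and we pay nobody. Otherwise compute $X$ with Algorithm~\ref{alg:team}. If $f(X)/16\ge V/2$, return the ladder contract of Lemma~\ref{lem:utility}(a). If not, return the contract of Lemma~\ref{lem:utility}(b) for an agent attaining $V$. By Lemma~\ref{lem:team}, every CCE satisfies
\[
u_P\ge\max\Big\{\frac{f(X)}{16},\frac V2\Big\}\ge\frac{f(X)+2V}{20}\ge\frac W{20\kappa}.
\]
Proposition~\ref{prop:bench} now gives the three approximation guarantees.

The algorithm runs in polynomial time, with $O(n)$ value queries and $O(\log n)$ demand queries. In the ladder contract $\alpha_i\ge1/(200n)$ for $i\in X$, so each agent has at most $\lceil\log_2\log_2(200n)\rceil$ positive offers, all at most $1$.
\end{proof}

In phases $1$ and $2$, the shares of this contract sum to at most $32/40$. Their sum can exceed $1$ only in later phases, which have total probability at most $\frac{16}{15}d_3<10^{-3}$.

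The same team also settles the standard problem for subadditive rewards.

\begin{corollary}\label{cor:public}
For subadditive $f$ and nonnegative costs, one can compute in polynomial time, with value and demand queries, a set $D$ with $g(D)=\Omega(g(\sstar)/\sqrt n)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:team} and the proof of Proposition~\ref{prop:bench}(c) do not use positivity of the costs; as usual, an agent of cost zero receives share zero in $g$. Thus $g(\sstar)\le10\sqrt n\,W$. If $V\le0$, return $\emptyset$.

Otherwise let $X$ be the output of Algorithm~\ref{alg:team}, and let $\lambda$ be the value from its iteration. Let $D$ be a demand set within $X$ at prices $\lambda\sqrt{c_i}/2$. Then $f(D)\ge f(X)-\lambda w(X)/2\ge f(X)/2$. Each $i\in D$ has $f(i\mid D\setminus\{i\})\ge\lambda\sqrt{c_i}/2$, so the shares needed for $D$ sum to at most $2w(X)/\lambda\le2/\kappa$. Hence $g(D)\ge f(X)/4$. An agent attaining $V$ has $g(\{i\})=V$. The better of these two sets gives at least $(f(X)+2V)/6\ge W/(6\kappa)$.
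\end{proof}

This is best possible up to a constant: \citet{DEFK23} prove that every randomized algorithm with polynomially many value and demand queries has ratio $\Omega(\sqrt n)$ on some subadditive instance. We end the section with three remarks.

\begin{remark}[Part 3 of Theorem~\ref{thm:main} is tight]
We simplify the hard instance of \citet{DEFK23}. Let $n\ge2$ and $N=2+\sqrt n$. Let $c_i=1/(2nN)$, and for $S\ne\emptyset$ let
\[
f(S)=\big(1+|S|/\sqrt n+\ind{S=A}\big)/N .
\]
This function is monotone and subadditive. All marginals at $A$ are at least $1/N$, so $\optb\ge g(A)\ge1/2$. On the other hand, $NW\le\max_k\{2+k/\sqrt n-k^2/(2n)\}\le5/2$. Hence $\optw\le5/N$.
\end{remark}

\begin{remark}[Making a given equilibrium robust]
For binary actions, private contracts extend the black-box robustness theorem of \citet{DEFK25b} to XOS rewards, using value queries only. Let $S$ be a pure equilibrium of a public contract $\alpha$ with utility $u>0$. By Cauchy--Schwarz and \eqref{eq:xos}, every $Z\subseteq S$ has $w(Z)^2\le f(Z)\sum_{i\in Z}\alpha_i$. Split $S$ greedily into at most $2\kappa+1$ parts, each a singleton or of total share at most $1/\kappa$ \citep[cf.][]{FGPS25}. The most valuable part $Z$ has $f(Z)\ge f(S)/(2\kappa+1)$.

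If its total share is at most $1/\kappa$, apply Lemma~\ref{lem:utility}(a). Otherwise $Z=\{i\}$ with $f(\{i\})-c_i\ge(1-\alpha_i)f(\{i\})$, and we apply Lemma~\ref{lem:utility}(b). In both cases every CCE gives at least $u/(16(2\kappa+1))$.
\end{remark}

\begin{remark}[Learning agents]
Suppose the ladder contract of Lemma~\ref{lem:utility}(a) is used for $m$ rounds, with fresh offers in each round, and agents shirk when unpaid. Suppose also that, for each agent and offer, the expected regret over the rounds with that offer is at most $\mathrm{Reg}$. Given the history and the agents' coins, play in a round is a pure profile that is independent of that round's offers. So Lemma~\ref{lem:smooth} applies in every round, and the expected average utility is at least
\[
\frac{f(X)}{16}-\frac{\mathrm{Reg}}{2m}\sum_{i\in X}\sum_{j=1}^{K_i}\frac{\nu_{i,j}}{b_{i,j}}
\ \ge\ \frac{f(X)}{16}-\tilde O(n^{5/2})\,\frac{\mathrm{Reg}}m .
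\]
Here we used $\nu_{i,j}/b_{i,j}\le2r_j\alpha_i^{-3/2}$ and $\alpha_i\ge1/(200n)$.
\end{remark}

\section{Impossibility Results for Simpler Contracts}\label{sec:negative}

We show that the offers must be correlated (Section~\ref{sec:independent}), and that a contract that ignores $f$ cannot use asymptotically fewer offers than the ladder (Section~\ref{sec:levels}). Both results hold for XOS rewards and allow arbitrary messages. Neither restricts computation.

\subsection{Impossibility for Independent Offers}\label{sec:independent}

\begin{theorem}\label{thm:independent}
For all large $n$, there is an XOS instance with $W\ge1/2$ on which every private contract with independent types has a mixed Bayes--Nash equilibrium with $u_P=O(\log n/n)$.
\end{theorem}

\begin{proof}
Let $L=\lceil2\ln n\rceil$. All costs equal $c=1/(2n^2)$, and $f(S)=\max\{|S|,6L\}/n$ for $S\ne\emptyset$. This is the maximum of the additive functions $|S|/n$ and $6L\cdot\ind{i\in S}/n$ for $i\in A$. For large $n$, $W\ge f(A)-w(A)^2=1/2$.

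Fix a contract with independent types. Let $y_i(\tau)\in[0,1]$ be the probability that type $\tau$ of agent $i$ works, with $y_i(\tau)=0$ for unpaid types. Then the agents work independently, with probabilities $x_i=\E\,y_i(t_i)$. The expected potential is
\[
F(x)-\sum_i\sum_{\tau\text{ paid}}\Pr[t_i=\tau]\,y_i(\tau)\,\frac c{b_i(\tau)} .
\]
For paid $\tau$, it is affine in $y_i(\tau)$, and its slope has the sign of $b_i(\tau)\partial_iF(x)-c$. Choose $y$ to maximize it subject to $\sum_ix_i\le L$.

\emph{Case 1: $\sum_ix_i<L$.} The constraint does not bind, so every type best responds and $y$ is an equilibrium. Its expected reward is at most $(L+6L)/n$.

\emph{Case 2: $\sum_ix_i=L$.} Agent $i$'s marginal is $6L/n$ if nobody else works, $1/n$ if at least $6L$ others work, and zero otherwise. The number of other workers has mean in $[L-1,L]$. By a Chernoff bound, for large $n$,
\[
\partial_iF(x)\le\frac{6L}ne^{1-L}+\frac1n2^{-6L}<c .
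\]
Lowering $y_i(\tau)$ is always feasible, so every type with $y_i(\tau)>0$ has $b_i(\tau)\partial_iF(x)\ge c$, and hence $b_i(\tau)>1$. Agent $i$ has such a type with probability at least $x_i$. By independence, some share exceeds $1$ with probability at least $1-e^{-L}$, and in that event the principal earns at most $0$. So $u_P\le e^{-L}\le n^{-2}$ in every equilibrium.
\end{proof}

\subsection{Impossibility for Short Ladders}\label{sec:levels}

In Theorem~\ref{thm:ladder}, the contract is fixed before the reward function. The next theorem has the same order of quantifiers.

\begin{theorem}\label{thm:levels}
Fix $\varepsilon\in(0,1)$ and let $n$ be large enough. Consider any private contract with at most $\frac1{12}\log_2\log_2n$ types per agent and with $\E\sum_ib_i(t_i)\le1$. There is an XOS function $f$ with $f(A)\ge1/5$ such that, when all costs equal $c=\varepsilon/n^2$, the contract has a pure equilibrium with $\E f(S)\le\varepsilon$.
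\end{theorem}

By comparison, the ladder for $\alpha_i=1/(5n)$ has expected total share at most $1$ and $O(\log\log n)$ types per agent. On each of these instances it guarantees a reward of $1/20-75\varepsilon$. Since $\varepsilon$ is arbitrary, no version of Theorem~\ref{thm:ladder}, whatever its constants, can use $o(\log\log n)$ types for uniform shares of order $1/n$.

\begin{proof}
Let $k=\lfloor\frac1{12}\log_2\log_2n\rfloor$ and $\eta=\varepsilon/4$.

\emph{Step 1: a gap in the type probabilities.}
For $\ell=k+1,\dots,5k$, let $\delta_\ell=2^{-4^\ell}$. The $4k$ intervals $(\delta_\ell^4,\delta_\ell]$ are disjoint, and there are at most $nk$ types in total. So one of the intervals, say $(\delta^4,\delta]$, contains the probabilities of at most $n/4$ types. For large $n$ we have $4^{5k+1}\le4(\log_2n)^{5/6}\le\log_2n$, and so $\delta^4n\ge1$. Also $k\delta^2\to0$ as $n\to\infty$.

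Discard the agents who have a type in this interval. Discard also the agents whose expected share exceeds $4/n$, of whom there are at most $n/4$. A set $G$ of at least $n/2$ agents remains. Each of their types is either \emph{rare}, with probability at most $\delta^4$, or \emph{common}, with probability above $\delta$. A common type has share at most $4/(\delta n)$. Call a common type \emph{active} if its share exceeds $2nc$.

For a type profile $t$, let $H(t)$ be the set of agents in $G$ with an active type, and let $\rho(t)$ be the number of agents in $G$ with a rare type. Then $\E\rho(t)\le k\delta^4n$.

\emph{Step 2: a small blocking set.}
Let $R$ contain each agent of $G$ independently with probability $\eta$. Call $t$ \emph{exposed} if $|H(t)\cap R|\le\rho(t)$, and for $i\in G$ let
\[
e_i=\Pr_t[\,i\in H(t)\text{ and $t$ is exposed}\,].
\]
Fix $t$ and let $h=|H(t)|$. If $h>2\rho(t)/\eta$, then by Chebyshev's inequality $t$ is exposed with probability at most $4/(\eta h)$ over the choice of $R$. So in all cases $h\cdot\Pr_R[t\text{ is exposed}]\le(2\rho(t)+4)/\eta$. Averaging over $t$ gives
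\[
\E_R\sum_{i\in G}e_i\le\frac{2k\delta^4n+4}\eta\le\frac{6k\delta^4n}\eta .
\]
By Markov's inequality, we can fix $R$ with $|R|\le3\eta n$ and $\sum_ie_i\le18k\delta^4n/\eta$. Let
\[
Q=\{i\in G\setminus R:\ e_i\le\varepsilon\delta^2/2\}.
\]
At most $36k\delta^2n/(\eta\varepsilon)$ agents of $G\setminus R$ lie outside $Q$. For large $n$ this is at most $n/10$, so $|R|+|Q|\ge2n/5$.

\emph{Step 3: the reward function.}
Define
\[
f(S)=\frac1{2n}\max\big\{\,2|S\cap R|,\ |S\cap R|+|S\cap Q|\,\big\}.
\]
This function is XOS, takes values in $[0,1]$, and has $f(A)\ge1/5$. An agent in $R$ always has marginal at least $1/(2n)$. For $i\in Q\setminus S$, the marginal $f(i\mid S)$ is $1/(2n)$ if $|S\cap Q|\ge|S\cap R|$, and zero otherwise.

\emph{Step 4: the equilibrium.}
Prescribe that the active types of agents in $R$ work, and that the common types of agents in $Q$ shirk. Among the admissible profiles that obey these prescriptions, take one that maximizes $\Psi$. No type without a prescription gains by deviating, so we check the prescribed types.

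An active type in $R$ strictly prefers to work, since its share exceeds $2nc$. A common type in $Q$ that is not active weakly prefers to shirk, since its share is at most $2nc$. Finally, consider an active type $\tau$ of an agent $i\in Q$. Under our profile, $|S\cap Q|\le\rho(t)$ and $|S\cap R|\ge|H(t)\cap R|$. So his marginal is positive only if $t$ is exposed. Given $t_i=\tau$, this has probability at most $e_i/\delta$. Working would raise his expected payment by at most
\[
\frac4{\delta n}\cdot\frac1{2n}\cdot\frac{e_i}\delta\le\frac\varepsilon{n^2}=c .
\]
Hence the profile is a pure equilibrium. For large $n$, its expected reward is at most
\[
\frac{2|R|+\E\rho(t)}{2n}\le3\eta+\frac{k\delta^4}2\le\varepsilon.\qedhere
\]
\end{proof}

Theorem~\ref{thm:levels} does not rule out a shorter lottery that is tailored to a known reward function. We also leave open whether a constant factor in every CCE is possible when the shares must sum to at most $1$ in every realization.

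\end{document}
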